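# Limits of Dictionary Preconditioning for Gaussian Gabor Dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines how much a sensing dictionary can do for a Gabor dictionary with Gaussian window. For any $N$ distinct time-frequency shifts of the periodised Gaussian in $\mathbb C^d$, with $N-d$ positive and even, every sensing dictionary has normalised cross-coherence at least $(N-d)/(N+d)$. The recovery condition of Schnass and Vandergheynst can therefore hold only for sparsity $K<N/(N-d)$, however large the dimension. On rectangular lattices of bounded aspect ratio the bound is attained up to a relative error that is exponentially small in $\min\{N-d,\,N/(N-d)\}$. For such lattices, as this minimum tends to infinity, the uniform recovery threshold of Basis Pursuit is $(2\ln 2+o(1))N/(N-d)$. Finally, for arbitrary shifts, no sensing dictionary makes the first step of Matching Pursuit correct for all $K$-sparse signals once $K$ exceeds $N/(N-d)$ by more than a logarithmic factor.

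## 1 Introduction

Thresholding and (Orthogonal) Matching Pursuit, (O)MP, choose atoms by their inner products with the signal, and they go wrong when the atoms are too similar. Schnass and Vandergheynst [1] proposed to take these inner products with a second, specially designed dictionary. One of their test cases was a Gabor dictionary with Gaussian window, for which the cross-coherence improved only slightly. We ask how much could have been gained by any design.

We first fix the vocabulary. A dictionary $\mathbf\Phi=[\varphi_1\dots\varphi_N]$ has $N>d$ unit norm atoms in $\mathbb C^d$, and we write $r=N-d$. A sensing dictionary $\mathbf\Psi=[\psi_1\dots\psi_N]$ is any matrix of the same size. With $\langle\psi,\varphi\rangle=\psi^\star\varphi$, put

$$\tilde\mu_1(K)=\max_i\max_{|J|=K,\,i\notin J}\sum_{j\in J}|\langle\psi_i,\varphi_j\rangle|,\qquad \beta=\min_i|\langle\psi_i,\varphi_i\rangle|.$$

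For $\beta>0$, the normalised cross-coherence is $\tilde\mu_1(1)/\beta$ and the recovery coefficient is $\nu(K)=(\tilde\mu_1(K)+\tilde\mu_1(K-1))/\beta$.

**Theorem 1** ([1], Theorems 3 and 4). *Let $y=\mathbf\Phi x$ be $K$-sparse. Thresholding with $\mathbf\Psi$ finds every component with $|x_i|>\nu(K)\|x\|_\infty$. If $\nu(K)<1$, then (O)MP with $\mathbf\Psi$ selects only atoms of the support.*

This leads to the design problem posed in [1].

**Problem 1.** *Given $\mathbf\Phi$, minimise $\nu(K)$ over $\mathbf\Psi$, and find the largest $K$ for which the minimum is below one.*

The algorithm in [1] aims at the Welch value $\sqrt{r/(d(N-1))}$, which at fixed redundancy $N/d$ would allow $K$ of order $\sqrt d$. Juditsky and Nemirovski [2] treated conditions of this kind by convex programming and showed that they cannot certify more than that order. Welch-type bounds for dual frames are studied in [3]. For Gaussian Gabor systems, there are results on the lattices of least coherence [4] and on the frame bounds near critical density [5]. We know of no lower bound for their cross-coherence beyond those valid for all dictionaries, and of no solution of Problem 1 for them.

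Let $d\ge2$. The shift of the periodised Gaussian by time $\tau$ and frequency $\omega$ is

$$g_z(k)=\sum_{l\equiv k\ (\mathrm{mod}\ d)}e^{-\pi(l-\tau)^2/d}\,e^{2\pi i\omega l/d},\qquad z=\frac{\omega-i\tau}{d}.$$

Up to a phase it depends only on the class of $z$ in the torus $\mathbb T=\mathbb C/\mathbb Z[i]$. A *Gaussian Gabor dictionary* consists of the normalised vectors $g_{z_j}$ for distinct nodes $z_1,\dots,z_N\in\mathbb T$. The nodes need not form a lattice.

**Theorem 2.** *Let $\mathbf\Phi$ be a Gaussian Gabor dictionary with $r\ge2$, and put $L=N/\lfloor r/2\rfloor-1$. For every sensing dictionary and every $1\le K<N$,*

$$\tilde\mu_1(K)\ge\beta\min\{1,K/L\}.$$

*If $r$ is even, then $1/L=(N-d)/(N+d)$, and $\nu(K)<1$ is possible only for $K<N/(N-d)$.*

Unlike the Welch value, this bound does not decay with the dimension at fixed redundancy.

In Section 2 we prove Theorem 2 and show that lattices near critical density attain it asymptotically. We also settle the largest certifiable sparsity for the Gabor dictionary tested in [1]. In Section 3 we show that, up to a logarithm, the same limit applies to the actual selections of (O)MP, and we compute the threshold of Basis Pursuit near critical density. Section 4 discusses what remains open.

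## 2 Gabor Sensing Dictionaries for Thresholding

### 2.1 The Null Space of a Gabor Dictionary

Finite Gaussian Gabor systems can be described by theta functions, see [6]. For an integer $n\ge1$ and $s\in\mathbb C$, let $\Theta_n(s)$ be the space of entire functions with

$$f(z+1)=f(z),\qquad f(z+i)=e^{\pi n-2\pi i(nz-s)}f(z).$$

We use the following classical facts [7].

- The space $\Theta_n(s)$ has dimension $n$, and each nonzero element has exactly $n$ zeros on $\mathbb T$, counted with multiplicity.
- Products satisfy $\Theta_n(s)\Theta_{n'}(s')\subset\Theta_{n+n'}(s+s')$.
- The generator $\vartheta$ of $\Theta_1(0)$ vanishes at $(1+i)/2$, and $\vartheta(\cdot-\zeta)\in\Theta_1(\zeta)$.

Writing $y=\operatorname{Im}z$, we have

$$g_z(k)=e^{-\pi dy^2}\theta_k(z),\qquad \theta_k(z)=\sum_{l\equiv k\ (\mathrm{mod}\ d)}e^{-\pi l^2/d+2\pi ilz},$$

and the $\theta_k$ form a basis of $\Theta_d(0)$. No $g_z$ is zero, because a product of $d\ge2$ translates of $\vartheta$, with shifts summing to zero, can be chosen nonzero at any given point.

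Fix representatives $z_j\in\mathbb C$ of the nodes. A product of $N$ translates of $\vartheta$ gives a function $\sigma\in\Theta_N(s)$, for some $s$, with simple zeros exactly at the nodes.

**Lemma 1.** *The null space of $\mathbf\Phi$ consists of the vectors*

$$c_j=\|g_{z_j}\|_2\,e^{\pi dy_j^2}\,\frac{H(z_j)}{\sigma'(z_j)},\qquad H\in\Theta_r(s).$$

**Proof:** The function $\theta_kH/\sigma$ is elliptic, so its residues sum to zero. This says that $\mathbf\Phi c=0$. Since $d,r<N$, no nonzero element of $\Theta_d(0)$ or $\Theta_r(s)$ vanishes at all nodes. Hence $\mathbf\Phi$ has rank $d$, and the displayed vectors form a space of dimension $r=N-d$. □

This is the residue duality of algebraic-geometry codes [8]. On lattices it is closely related to Perelomov's sum rule [9], as used by Kapit and Mueller [10].

### 2.2 Worst Case Analysis for Arbitrary Nodes

The null space contains the even powers of a smaller space of theta functions, and these give us sharply peaked null vectors. Taking powers is a standard device in Nikolskii-type inequalities. The change of basis below is due to Lewis [11].

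**Lemma 2.** *Let $D$ be an invertible diagonal matrix, let $p\ge1$ be an integer, and suppose $n=\lfloor r/(2p)\rfloor\ge1$. There are numbers $\lambda_k\ge0$ and $t_{jk}=t_{kj}\in[0,1]$ with*

$$t_{jj}=1,\qquad \sum_k\lambda_k=n,\qquad \sum_k\lambda_kt_{jk}=1,$$

*such that for each $j$ some $c\in\ker(\mathbf\Phi D)$ has $|c_k|=\lambda_kt_{jk}^p$ for all $k$.*

**Proof:** Choose $\zeta$ so that $\vartheta(\cdot-\zeta)$ vanishes at no node. Put $l=r-2pn$ and $s'=(s-l\zeta)/(2p)$. For $h\in\Theta_n(s')$ we have $\vartheta(\cdot-\zeta)^lh^{2p}\in\Theta_r(s)$. By Lemma 1 there are fixed $w_k\neq0$ such that $(w_kh(z_k)^{2p})_k\in\ker(\mathbf\Phi D)$ for all these $h$.

Let $v_k\in\mathbb C^n$ list the values at $z_k$ of a basis of $\Theta_n(s')$. The $v_k$ span $\mathbb C^n$ because $n<N$. The function

$$A\mapsto\frac1p\sum_k|w_k|(v_k^\star Av_k)^p-\log\det A$$

therefore has a minimum on the positive definite matrices. At the minimum,

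$$\sum_k|w_k|(v_k^\star Av_k)^{p-1}v_kv_k^\star=A^{-1}.$$

Write $A^{1/2}v_k=\|A^{1/2}v_k\|_2\,e_k$ with unit vectors $e_k$, and put $\lambda_k=|w_k|\|A^{1/2}v_k\|_2^{2p}$. Then $\sum_k\lambda_ke_ke_k^\star=\mathbf I$, which gives the stated identities for $t_{jk}=|e_j^\star e_k|^2$. The function $h$ with $h(z_k)=e_j^\star A^{1/2}v_k$ gives the required $c$. □

**Proof of Theorem 2:** Apply Lemma 2 with $p=1$ and $D=\mathbf I$. Choose $j$ with the largest $\lambda_j$, so that $\lambda_j\ge n/N$. The corresponding null vector has $\ell_1$-norm one, and its largest entry has modulus $\lambda_j$. After rescaling,

$$c_j=1,\qquad |c_k|\le1,\qquad\sum_{k\ne j}|c_k|\le L.$$

Put $G=\mathbf\Psi^\star\mathbf\Phi$. Among the numbers $|G_{jk}|$ with $k\ne j$, let $S$ be the sum of the $K$ largest and let $\delta\le S/K$ be the $K$-th largest. Since $Gc=0$,

$$\beta\le\sum_{k\ne j}|G_{jk}||c_k|\le\sum_{k\neq j}(|G_{jk}|-\delta)_++\delta L=S+(L-K)\delta\le S\max\{1,L/K\}.$$

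As $S\le\tilde\mu_1(K)$, the first claim follows. It gives $\nu(K)\ge\min\{1,(2K-1)/L\}$. For even $r$ we have $L=2N/r-1$, so $\nu(K)<1$ requires $K<N/r$. □

### 2.3 Nearly Optimal Sensing Dictionaries for Lattices

Now let the time and frequency shifts be the multiples of $a$ and $b$, where $a$ and $b$ divide $d$ and $ab<d$. Then $N=d^2/(ab)$. The nodes and their dual lattice are

$$\Lambda=\tfrac bd\mathbb Z+i\tfrac ad\mathbb Z,\qquad\Lambda^*=\tfrac db\mathbb Z+i\tfrac da\mathbb Z.$$

Put

$$\alpha=\frac r2,\qquad m=\frac d{\max\{a,b\}},\qquad T=\min\Big\{\frac r4,\frac{m^2}r\Big\}.$$

For lattices of bounded aspect ratio $a/b$, the parameter $T$ is comparable to $\min\{r,N/r\}$.

**Theorem 3.** *Let $\mathbf\Phi$ be such a lattice dictionary with $T\ge12$, and put $\eta=4Te^{-\pi T/8}<1/2$. There is a sensing dictionary, consisting of the same shifts of a single window, with $\langle\psi_j,\varphi_j\rangle=1$ and*

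$$\tilde\mu_1(1)\le\frac{N-d}{N+d-2N\eta}.$$

*Consequently, as $T\to\infty$, uniformly for $1\le K\le L$,*

$$\min_{\mathbf\Psi}\nu(K)=(1+o(1))(2K-1)\frac{N-d}{N+d}.$$

We prepare the proof with two lemmas. For $H\in\Theta_n(s)$ define

$$U_H(z)=|H(z)|\,e^{-\pi n(y-\operatorname{Im}s/n)^2}.$$

By the transformation rule, $U_H$ is a function on $\mathbb T$.

**Lemma 3.** *The null vector of $\mathbf\Phi$ belonging to $H\in\Theta_r(s)$ satisfies $|c_j|=C_0U_H(z_j)$, where $C_0>0$ is independent of $j$ and $H$. For every $z_0$ there is an entire function $F$ with*

$$U_H(z_0+z)=|F(z)|e^{-\pi\alpha|z|^2}.$$

**Proof:** For $v\in\Lambda$, the function $\log U_\sigma(z+v)-\log U_\sigma(z)$ extends harmonically across the nodes and is doubly periodic, so it is constant. Since $v$ has finite order in $\mathbb T$, the constant is zero. Thus $U_\sigma$ is $\Lambda$-periodic, and

$$|\sigma'(z_j)|\,e^{-\pi N(y_j-\operatorname{Im}s/N)^2}$$

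is independent of $j$. So is $\|g_{z_j}\|_2$, because the shifts are integers. Inserting this into Lemma 1 proves the first claim. The second follows from $2y^2=|z|^2-\operatorname{Re}z^2$, since the remaining terms in the exponent form the real part of a polynomial. □

Let $P_\gamma(z)=\gamma e^{-\pi\gamma|z|^2}$, which has integral one. All integrals are with respect to area.

**Lemma 4.** *Let $F$ be entire, and suppose that $f(z)=F(z)e^{-\pi\alpha|z|^2}$ satisfies $|f|\le M$. For $\gamma>0$ put $\kappa=\alpha+\gamma$ and*

$$\mathcal I(u,\xi)=\int_{\mathbb C}f(z)P_\gamma(z-u)\,e^{2\pi i\operatorname{Re}(\bar\xi z)}\,dz.$$

*Then*

$$\mathcal I(u,0)=\frac\gamma\kappa F\Big(\frac{\gamma u}\kappa\Big)e^{-\pi\alpha\gamma|u|^2/\kappa},\qquad|\mathcal I(u,\xi)|\le\frac\gamma\kappa M\,e^{-\pi\gamma|i\xi-\alpha u|^2/\kappa^2}.$$

**Proof:** With $w=(\gamma u+i\xi)/\kappa$, the integrand is

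$$\gamma F(z)\exp\big(-\pi\kappa\bar z(z-w)+\pi z(\gamma\bar u+i\bar\xi)-\pi\gamma|u|^2\big).$$

After the substitution $z=w+\zeta$, it is an entire function of $\zeta$ times $e^{-\pi\kappa|\zeta|^2}$. The mean value property gives

$$\mathcal I(u,\xi)=\frac\gamma\kappa F(w)\exp\big(\pi w(\gamma\bar u+i\bar\xi)-\pi\gamma|u|^2\big).$$

Setting $\xi=0$ yields the first formula. For the second, use $|F(w)|\le Me^{\pi\alpha|w|^2}$ and the identity

$$\alpha|w|^2+\frac{\gamma^2|u|^2-|\xi|^2}{\kappa}-\gamma|u|^2=-\frac{\gamma|i\xi-\alpha u|^2}{\kappa^2}.\qquad\square$$

**Proof of Theorem 3:** Let $U=U_H$ attain its maximum $M$ at $z_0$, and take $f$ as in Lemma 4 with $|f(z)|=U(z_0+z)$. Choose $\gamma=\alpha$ and $\rho=\sqrt{T/r}=\min\{1/2,m/r\}$, and define the cut-off

$$\chi(z)=\int_{|u|<\rho}P_\alpha(z-u)\,du.$$

The $\mathbb Z[i]$-translates of the disc are disjoint, so $\sum_{k\in\mathbb Z[i]}\chi(z+k)\le1$. Both $f\chi$ and its Fourier transform are continuous and have Gaussian decay. Poisson summation therefore gives

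$$\sum_jU(z_j)\ge\Big|\sum_{v\in\Lambda}(f\chi)(v-z_0)\Big|=N\Big|\sum_{\xi\in\Lambda^*}\varepsilon_\xi\int_{|u|<\rho}\mathcal I(u,\xi)\,du\Big|,$$

where $|\varepsilon_\xi|=1$.

By Lemma 4 and the mean value property, the term $\xi=0$ has modulus $\frac M\alpha(1-e^{-\pi T/4})$. For $\xi\ne0$ we have $\alpha|u|\le m/2\le|\xi|/2$, so the corresponding term has modulus at most

$$\frac M\alpha\cdot\frac{\pi T}4\,e^{-\pi|\xi|^2/(8r)}.$$

If $\xi$ has integer coordinates $k\in\mathbb Z[i]$ in $\Lambda^*$, then $|\xi|^2/r\ge T|k|^2$. Also $\sum_{k\ne0}e^{-x|k|^2}\le4.2\,e^{-x}$ for $x\ge\pi$. The total relative error is thus at most $e^{-\pi T/4}+1.05\pi Te^{-\pi T/8}\le\eta$.

By Lemma 3, every null vector now satisfies $\|c\|_1\ge(2N/r)(1-\eta)\|c\|_\infty$. Hence, with $\mu=r/(N+d-2N\eta)$,

$$|c_j|\le\mu\sum_{k\ne j}|c_k|\qquad\text{for all }c\in\ker\mathbf\Phi.\tag{1}$$

We finish by the usual duality argument, compare [2]. By (1) and the Hahn–Banach theorem, there are numbers $G_{jk}$ of modulus at most $\mu$ such that $c_j+\sum_{k\ne j}G_{jk}c_k=0$ on $\ker\mathbf\Phi$. With $G_{jj}=1$, this row annihilates the null space, so it equals $\psi_j^\star\mathbf\Phi$ for some $\psi_j$. Lattice shifts permute the atoms up to phases, so the shifts of one such $\psi_j$ serve for all rows.

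The last assertion follows from $\tilde\mu_1(K)\le K\mu$, Theorem 2 and $r\ge4T$. □

The window is found by one convex program: minimise $\max_{k\neq1}|\langle\psi,\varphi_k\rangle|$ subject to $\langle\psi,\varphi_1\rangle=1$. The error in Theorem 3 is small enough to determine the sparsity exactly.

**Corollary 1.** *Let $q\ge18$ be an integer and let $\ell\ge2$ be even. Take $d=q(q+1)\ell^2$ and $a=b=q\ell$, so that the redundancy is $1+1/q$. Then the largest $K$ for which some sensing dictionary has $\nu(K)<1$ is exactly $q$.*

**Proof:** Here $r=(q+1)\ell^2$ is even and $T=N/r=q+1$. Theorem 2 excludes $K\ge q+1$. The inequality $(2q-1)\mu<1$ is equivalent to $\eta<1/T$, and $4T^2e^{-\pi T/8}<1$ holds for $T\ge19$. □

By contrast, each atom of these dictionaries has four neighbours with inner product of modulus about $e^{-\pi q/(2q+2)}>1/5$. With $\mathbf\Psi=\mathbf\Phi$ the condition already fails at $K=3$, so the gain from sensing is unbounded.

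### 2.4 An Example

The experiment in [1] uses $d=120$, $a=8$, $b=10$ and $N=180$. We take its window to be the periodised Gaussian above. The coherence is about $0.43$, so without sensing only $K=1$ is certified.

Theorem 2 gives $L=5$. Every sensing dictionary therefore has normalised cross-coherence at least $0.2$, whereas the Welch value is $0.053$. In particular $\nu(3)\ge1$.

To see that $K=2$ can be reached, apply Poisson summation and Lemma 4 with $u=0$, $\alpha=30$ and $\gamma=15$. Here $N/\kappa=4$ and $\sum_{\xi\in\Lambda^*\setminus0}e^{-\pi|\xi|^2/135}<0.082$. With $M=\max U$ we get, for every $z_0$,

$$4U(z_0)-0.328M\le\sum_kU(z_k)\,\omega(z_k-z_0),\qquad\omega(z)=\sum_{l\in\mathbb Z[i]}e^{-15\pi|z+l|^2}.$$

We have $\omega\le1.001$ everywhere. Taking $z_0$ at the maximum gives $M\le0.273\sum_kU(z_k)$. At differences of distinct nodes we have $\omega\le0.812$. Taking $z_0=z_j$ then gives

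$$2.909\,U(z_j)\le0.902\sum_{k\ne j}U(z_k).$$

So (1) holds with $\mu=0.311$, and the resulting sensing dictionary has $\nu(2)\le3\mu<1$. The largest certifiable sparsity for this dictionary is exactly two.

## 3 Gabor Sensing Dictionaries for (O)MP

### 3.1 Worst Case Analysis of the First Selection

The condition $\nu(K)<1$ is only sufficient, and [1] also gives a weaker exact recovery condition, modelled on Tropp's [12]. If that condition holds for all supports of size at most $K$, then the hypothesis of the next theorem is satisfied.

**Theorem 4.** *Let $\mathbf\Phi$ be a Gaussian Gabor dictionary with arbitrary nodes, let $\mathbf\Psi$ be arbitrary, and let $1\le K<N$. Suppose that for every nonzero $x$ with at most $K$ nonzero entries, all maximisers of $|\langle\psi_i,\mathbf\Phi x\rangle|$ lie in the support of $x$. Then*

$$K<16\,p\,\frac Nr,\qquad\text{where }p=\lceil2\log_2(32N/r)\rceil.$$

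**Proof:** The hypothesis implies that every principal submatrix of $\mathbf\Psi^\star\mathbf\Phi$ of order at most $K$ is invertible. It is unaffected by rescaling columns, so we may work with $G=\mathbf\Psi^\star\mathbf\Phi D$, where $D$ is diagonal and $G_{jj}=1$.

We first claim that for $|J|<K$ and $k\notin J$, all entries of $G_{JJ}^{-1}G_{Jk}$ have modulus at most $2$. Let $J'=J\cup\{k\}$ and $E=G_{J'J'}^{-1}$. Then

$$|E_{ii}|\ge\sum_{l\ne i}|E_{il}|\qquad(i\in J').\tag{2}$$

Indeed, otherwise there would be a vector $v$ with $v_i=1$, $|v_l|<1$ for $l\ne i$, and $(Ev)_i=0$. The coefficient vector $x=Ev$ would then violate the hypothesis.

Fix $j\in J$ and put $\delta=1-G_{jk}G_{kj}\neq0$. Let $x$ have the two entries $x_j=1/\delta$ and $x_k=-G_{kj}/\delta$. The vector $v=(Gx)_{J'}$ has $v_j=1$ and $v_k=0$, so $\|v\|_\infty=1$ by hypothesis. From $x=Ev$ we get

$$\frac1\delta=E_{jj}+\sum_{l\ne j,k}E_{jl}v_l.$$

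Together with (2), this gives $|E_{jk}|\le1/|\delta|\le2|E_{jj}|$. Exchanging $j$ and $k$ gives $1/|\delta|\le2|E_{kk}|$. Since $G_{JJ}^{-1}G_{Jk}=-E_{Jk}/E_{kk}$, the claim follows.

Every $c\in\ker(\mathbf\Phi D)$ satisfies $c_J=-G_{JJ}^{-1}G_{J\overline J}\,c_{\overline J}$. Hence

$$|c_j|\le2\|c_{\overline J}\|_1\qquad\text{whenever }j\in J\text{ and }|J|<K.\tag{3}$$

Now suppose that $K\ge16pN/r$. Then $r>16p$, so $n=\lfloor r/(2p)\rfloor>r/(4p)$. With the numbers from Lemma 2,

$$\sum_{j:\,\lambda_j>0}\lambda_j\Big(\frac1{\lambda_j}+\sum_kt_{jk}\Big)\le2N.$$

Since the $\lambda_j$ sum to $n$, some $j$ has $1/\lambda_j+\sum_kt_{jk}\le2N/n$. The set $J=\{k:t_{jk}\ge1/2\}$ contains $j$ and has $|J|\le4N/n<K$. The null vector belonging to $j$ satisfies

$$|c_j|=\lambda_j\ge\frac n{2N}>\frac r{8pN},\qquad\|c_{\overline J}\|_1\le2^{1-p}\sum_k\lambda_kt_{jk}=2^{1-p}.$$

By (3) we get $2^p<32pN/r$. This is impossible, because $2^{p/2}\ge32N/r$ and $2^{p/2}\ge p$. □

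### 3.2 Comparison with Basis Pursuit

Let $K_{BP}$ be the largest $K$ such that every $K$-sparse $x\in\mathbb C^N$ is the unique solution of least $\ell_1$-norm of $\mathbf\Phi x'=\mathbf\Phi x$.

**Theorem 5.** *For the lattice dictionaries of Section 2.3, as $T\to\infty$,*

$$K_{BP}=(2\ln2+o(1))\frac N{N-d}.$$

In this regime, thresholding with one sensing window therefore recovers all signals with coefficients of equal modulus up to about $1/(2\ln2)\approx72\%$ of the threshold of Basis Pursuit.

The proof is in the appendix. It follows the concentration approach to $\ell_1$-recovery of Donoho and Logan [13], which Abreu and Speckbacher [14] carried over to Fock spaces, and it rests on the sharp inequality of Nicola and Tilli [15].

## 4 Discussion, Conclusions & Future Work

For Gaussian Gabor dictionaries, the limit of preconditioning is set by the redundancy rather than by the dimension. The relevant value is $(N-d)/(N+d)$ in place of the Welch value. Theorems 2 and 4 use only the null space up to diagonal scaling. They therefore remain true if the dictionary is multiplied by an invertible matrix and its atoms are rescaled.

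The optimum is not reached by the canonical dual frame, which is one of the motivating examples in [1]. For that choice $\mathbf\Psi^\star\mathbf\Phi=\mathbf I-\Pi$, where $\Pi$ projects onto the null space. On a lattice, $\Pi$ has constant diagonal $r/N$, so each of its columns is a null vector whose largest entry is $r/N$. By estimate (4) in the appendix, the entry at a neighbouring node has modulus $(1-o(1))r/N$ as $T\to\infty$. The normalised cross-coherence is thus $(1+o(1))r/d$, which is twice the optimum.

Three limitations remain.

- We have proved asymptotic sharpness only near critical density. At larger redundancy the optimum is open.
- Theorem 4 loses a logarithm compared with Theorem 3. Like Theorem 1, it concerns the selection of atoms and not the termination of (O)MP.
- The argument uses the analytic structure of the Gaussian. It would be interesting to know whether another well localised window can do better at the same redundancy.

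## A Proof of Theorem 5

Basis Pursuit recovers all $K$-sparse vectors if and only if $\|c_S\|_1<\frac12\|c\|_1$ for all nonzero null vectors $c$ and all $|S|\le K$ [16, Chapter 4]. Note that $r\ge4T$ and $N/r\ge T$, so both tend to infinity.

We will use the following case of [15, Theorem 5.3], obtained by taking $p=1$ and dilating. If $F$ is entire, $\kappa>0$, and $W(z)=|F(z)|e^{-\pi\kappa|z|^2}$ is integrable, then every set $\Omega\subset\mathbb C$ of finite area satisfies

$$\int_\Omega W\le(1-e^{-\kappa|\Omega|})\int_{\mathbb C}W.\tag{NT}$$

We first pass from sums to integrals. Let $Q_j$ be the lattice rectangle centred at $z_j$. It has area $1/N$, and its points lie within distance $1/m\le(rT)^{-1/2}$ of $z_j$.

**Lemma 5.** *Let $c\ne0$ be the null vector belonging to $H$, let $U=U_H$, and put $\Omega_S=\bigcup_{j\in S}Q_j$. Uniformly in $c$ and $S$, as $T\to\infty$,*

$$\frac{\|c_S\|_1}{\|c\|_1}=\frac{\int_{\Omega_S}U}{\int_{\mathbb T}U}+O(T^{-1/2}).$$

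**Proof:** By Lemma 3 we can write $U(z+\zeta)=|F(\zeta)|e^{-\pi\alpha|\zeta|^2}$. On the disc $|\zeta|<2/\sqrt r$, the Gaussian factor lies between $e^{-2\pi}$ and $1$ and has gradient $O(\sqrt r)$. Cauchy's estimates for $F$ and $F'$ then give, with an absolute constant $C$,

$$|U(z+h)-U(z)|\le CT^{-1/2}\,r\int_{|\zeta|<2/\sqrt r}U(z+\zeta)\,d\zeta\qquad(|h|\le1/m).\tag{4}$$

Take $z\in Q_j$ and $z+h=z_j$, integrate over $z$, and sum over $j$. This yields

$$\sum_j\Big|\frac{U(z_j)}N-\int_{Q_j}U\Big|\le4\pi CT^{-1/2}\int_{\mathbb T}U.$$

The claim now follows from Lemma 3. □

*Recovery below the threshold.* Fix $x<2\ln2$ and let $|S|\le xN/r$, so that $|\Omega_S|\le x/r$. Put $\gamma=\sqrt r$ and $\kappa=\alpha+\gamma$.

For each $u\in\mathbb T$, the function $W(\zeta)=U(u+\zeta)P_\gamma(\zeta)$ has the form required in (NT). The set of $\zeta$ with $|\zeta|<1/2$ and $u+\zeta\in\Omega_S$ modulo $\mathbb Z[i]$ has area at most $x/r$. Applying (NT) to this set and integrating over $u\in\mathbb T$ gives

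$$(1-e^{-\pi\gamma/4})\int_{\Omega_S}U\le(1-e^{-\kappa x/r})\int_{\mathbb T}U.$$

Since $\kappa/r\to1/2$, Lemma 5 shows that $\|c_S\|_1/\|c\|_1\le1-e^{-x/2}+o(1)$. This is eventually below $1/2$.

*Failure above the threshold.* For any entire $f$, put $U_f=|f|e^{-\pi r(y-\operatorname{Im}s/r)^2}$. The invertible operators

$$Xf(z)=f(z+1),\qquad Yf(z)=e^{-\pi r+2\pi i(rz-s)}f(z+i)$$

commute. They translate $U_f$ by $1$ and by $i$, and their common fixed space is $\Theta_r(s)$. A suitable exponential $f_0$ of a quadratic polynomial has $U_{f_0}=e^{-\pi\alpha|z|^2}$.

The series $H=\sum_{k,l\in\mathbb Z}X^kY^lf_0$ converges locally uniformly to an element of $\Theta_r(s)$. On the unit square $Q$ centred at zero,

$$\int_Q\big|U_H-e^{-\pi\alpha|z|^2}\big|\le\int_{\mathbb C\setminus Q}e^{-\pi\alpha|z|^2}\le\frac{e^{-\pi\alpha/4}}\alpha.$$

Fix $x>2\ln2$. The centred disc of area $x/r$ then carries a fraction $1-e^{-x/2}+o(1)$ of $\int_{\mathbb T}U_H$, which is eventually above $1/2$.

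Let $S$ index the rectangles that meet this disc. Their diameters are $o(r^{-1/2})$, so $|S|=(x+o(1))N/r$. By Lemma 5 we eventually have $\|c_S\|_1>\frac12\|c\|_1$, and Basis Pursuit fails at sparsity $|S|$. □
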